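# On the solution sets of variational inequalities with a non-pseudomonotone derivative

Claude

*Autonomous unpublished manuscript*

**Abstract** Kien, Yao and Yen showed by an example that the existence theorem of Facchinei and Pang for variational inequalities fails in infinite dimensions once pseudomonotonicity is dropped. We identify a general local cause of such failure. Let $F$ map an open subset of a real Banach space into the dual space. Suppose that $F$ is strictly differentiable at $x_0$ and that $F'(x_0)$ is not pseudomonotone in the sense of Brezis. Then every neighborhood of $x_0$ contains a weakly compact convex set, and also a ball of an almost isometric norm, on which the variational inequality of $F$ has no solution. More generally, the solution set can be made homeomorphic to any closed subset of $\mathbb R^m\times\mathbb N^{\mathbb N}$ and, in a Hilbert space, to any Polish space. If the space is separable, no Borel condition on the constraint set characterizes solvability. Consequently, the theorem of Ernst and Théra on affine problems extends to weakly compact convex sets in every Banach space. Moreover, a $C^1$ operator on a Hilbert space has locally solvable Tikhonov regularizations exactly when all its derivatives are pseudomonotone in the sense of Brezis.

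**Keywords** Variational inequality · Pseudomonotone operator · Solution existence · Solution set · Tikhonov regularization

## 1 Introduction

Given a convex set $K$ in a real Banach space $X$ and a map $F:K\to X^*$, the variational inequality $\mathrm{VI}(K,F)$ asks for a point $x\in K$ with
$$\langle F(x),y-x\rangle\ge 0\quad\forall y\in K.$$
We write $\mathrm{SOL}(K,F)$ for its solution set and abbreviate "variational inequality" to VI. By the Hartman–Stampacchia theorem [9], in finite dimensions every continuous map has a solution on every nonempty compact convex set. The standard infinite-dimensional versions need a further hypothesis on $F$, usually pseudomonotonicity in the sense of Karamardian [11] or of Brezis [4]. We call these properties K- and B-pseudomonotonicity.

Motivated by the Tikhonov regularization method, Kien, Yao and Yen carried an existence criterion of Facchinei and Pang [6] over to reflexive spaces.

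**Theorem 1.1** ([13, Theorem 3.1]) *Let $K$ be a nonempty closed convex subset of a reflexive space $X$. If $F:K\to X^*$ is K-pseudomonotone and continuous on finite-dimensional subspaces, the following are equivalent:*

(a) *For some $x^{\rm ref}\in K$, the set $\{x\in K:\langle F(x),x-x^{\rm ref}\rangle<0\}$ is bounded.*

(b) *For some open ball $\Omega$ and some $x^{\rm ref}\in K\cap\Omega$, one has $\langle F(x),x-x^{\rm ref}\rangle\ge0$ on $K\cap\partial\Omega$.*

(c) $\mathrm{SOL}(K,F)\ne\emptyset$.

In $\mathbb R^n$, continuity alone gives (a) ⇒ (b) ⇒ (c). Using a fixed-point-free map of the Hilbert ball, the same authors showed that this is false in infinite dimensions [13, Example 3.1]. An affine counterexample is due to Frasca and Villani [8].

These examples leave two questions. What must an operator satisfy if (a) or (b) is to imply (c) on every constraint set? If it fails that requirement, can another criterion replace (a) and (b)? Both (a) and (b) hold automatically on bounded sets, so the first question leads to solvability on all bounded closed convex sets. The closest earlier result concerns affine operators.

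**Theorem 1.2** (Ernst and Théra [5]) *Let $A$ be a bounded linear operator on a real Hilbert space. Then $\mathrm{VI}(K,A-f)$ is solvable for every $f$ and every nonempty bounded closed convex $K$ if and only if $A$ is B-pseudomonotone.*

See [14] for a related result on unbounded sets.

We treat both questions for nonlinear operators in arbitrary Banach spaces. The only assumption is that $F$ is strictly differentiable at one point, with a derivative that is not B-pseudomonotone. Theorem 3.1 then gives three conclusions, all for constraint sets arbitrarily close to that point.

- Solutions can fail to exist, even on sets that are nearly balls.
- The solution set can be homeomorphic to any closed subset of $\mathbb R^m\times\mathbb N^{\mathbb N}$. In a Hilbert space it can be homeomorphic to any Polish space.
- In a separable space, no Borel condition on $K$ is necessary and sufficient for solvability.

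Thus any hypothesis that guarantees solvability on all weakly compact convex sets forces the derivatives of a $C^1$ operator to be B-pseudomonotone. In Hilbert spaces this necessary condition is also sufficient for local solvability of all Tikhonov regularizations (Theorem 4.2). It is not sufficient for global solvability of the unregularized problem (Example 4.2).

These results do not follow from Theorem 1.2 by linearization, because nonexistence is unstable. For $F=-I$ and any nonempty bounded closed convex $K$, Ekeland's principle gives arbitrarily small constant perturbations of $F$ that have a solution on $K$. The constraint set must therefore be fitted to the nonlinear operator itself, which need not have a potential.

Section 2 constructs the constraint sets for a model problem. Section 3 transfers them to Banach spaces and extends Theorem 1.2. Section 4 treats Hilbert spaces and regularization, and ends with examples showing the limits of the results.

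We now fix the terminology. A map $F$ is *K-pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$. It is *B-pseudomonotone* if $x_n\rightharpoonup x$ and $\limsup\langle F(x_n),x_n-x\rangle\le0$ imply $\liminf\langle F(x_n),x_n-y\rangle\ge\langle F(x),x-y\rangle$ for every $y$. For a bounded linear $A:X\to X^*$ and $x_n\rightharpoonup x$,
$$\langle Ax_n,x_n-y\rangle=\langle A(x_n-x),x_n-x\rangle+\langle Ax,x-y\rangle+o(1).\tag{1.1}$$
Hence $A$ is B-pseudomonotone if and only if
$$\liminf\langle Av_n,v_n\rangle\ge0\quad\text{whenever }v_n\rightharpoonup0.\tag{1.2}$$

The map $F$ is *strictly differentiable* at $x_0$, with derivative $A=F'(x_0)$, if for each $\eta>0$ the map $F-A$ is $\eta$-Lipschitz on some neighborhood of $x_0$. Every $C^1$ map has this property.

The closed ball with center $a$ and radius $\sigma$ is $B(a,\sigma)$. For $0<\theta<1$, a *$\theta$-ball* is a closed convex set that is symmetric about some point $a$ and lies between $B(a,(1-\theta)\sigma)$ and $B(a,(1+\theta)\sigma)$ for some $\sigma>0$. A *Polish space* is a separable, completely metrizable space, possibly empty. We put $\mathbb N=\{0,1,\dots\}$ and denote the unit vectors of sequence spaces by $e_n$.

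## 2 VIs in sequence spaces

Let $q\in\{1,2\}$ and $Y=\ell^q$, with norm $\|\cdot\|$. Let $Y_*$ be the predual $c_0$ or $\ell^2$, with norm $\|\cdot\|_*$. On bounded subsets of $Y$, weak\* convergence is coordinatewise convergence. Put
$$D=\{z\in Y:\|z\|\le8\},\qquad Q=D\times[0,25]\times[-15000,15000].$$
Points of $Q$ are written $w=(z,\tau,t)$, with norm $\|z\|+|\tau|+|t|$.

A map is *$\varepsilon$-small* if it is bounded by $\varepsilon$ and $\varepsilon$-Lipschitz. Given $\varepsilon$-small maps $G:Q\to Y_*$ and $g:Q\to\mathbb R$, the *model VI* on a convex set $E\subset Q$ asks for $w\in E$ such that
$$\tilde t-t\ \ge\ \langle 50z+G(w),\tilde z-z\rangle+(50\tau+g(w))(\tilde\tau-\tau)\quad\forall\tilde w\in E.\tag{2.1}$$

Fix a closed set $P\subset\mathbb R^{\mathbb N}$. If $q=2$, put $c=1$. If $q=1$, assume that $P\subset\mathbb R^m\times\mathbb N^{\mathbb N}$ for some $m\in\mathbb N$, and put $c=2^{-m/2}$. Below, $C$ denotes absolute constants, and $\varepsilon>0$ is sufficiently small in terms of $c$ only.

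**Theorem 2.1** *Let $G$ and $g$ be $\varepsilon$-small. There exist a continuous map $p\mapsto w_p=(y_p,0,t_p)$ from $P$ to $Q$, and weak\* compact convex sets $E_0,E_{p,\delta}\subset Q$ for $(p,\delta)\in P\times[0,1]$, with the following properties.*

(a) *One has $\|y_p\|\le1$, and $p\mapsto y_p$ is a homeomorphism onto a closed subset of $\ell^2$.*

(b) *For every $\mathcal F\subset P\times[0,1]$, the set*
$$E(\mathcal F)=E_0\cap\bigcap_{(p,\delta)\in\mathcal F}E_{p,\delta}$$
*is nonempty, and the model VI on it has solution set $\{w_p:(p,0)\in\overline{\mathcal F}\}$.*

The proof uses three lemmas. The first is Whitney's extension theorem in Hilbert space.

**Lemma 2.1** (Wells [17]; see also [3, Sect. 1 and Theorem 3.4]) *Let $\Gamma$ be a subset of a Hilbert space $H$. Suppose that $k:\Gamma\to\mathbb R$ and $v:\Gamma\to H$ satisfy*
$$|k(y')-k(y)-\langle v(y),y'-y\rangle|\le M\|y'-y\|^2,\qquad \|v(y')-v(y)\|\le M\|y'-y\|$$
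*for all $y,y'\in\Gamma$. Then $k$ has a differentiable extension to $H$ whose gradient is $CM$-Lipschitz and equals $v$ on $\Gamma$.*

The second lemma produces a problem without solutions. We start from a function whose stationary points lie on two infinite polygonal lines. We cancel $G$ along these lines and then tilt them in opposite directions. Removing a critical point along a bounded noncompact path is a familiar idea; compare [2]. The quadratic penalty below is of Motzkin–Straus type [15].

**Lemma 2.2** *Let $G:D\times[-6000,6000]\to Y_*$ be $\varepsilon$-small. There is a convex, weak\* lower semicontinuous, $402$-Lipschitz function $\varphi:D\to[-6000,6000]$ such that no $z\in D$ satisfies*
$$\varphi(\tilde z)-\varphi(z)\ge\langle50z+G(z,\varphi(z)),\tilde z-z\rangle\quad\forall\tilde z\in D.\tag{2.2}$$

*Proof* Until Step 5 we use only that each coordinate $G_j$ is $\varepsilon$-small with respect to the $\ell^1$ norm of $z$.

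*Step 1: the unperturbed function.* Write $\rho=\sum_n z_n$ and consider the weak\* compact convex set
$$\Delta=\{z\in\ell^1:z\ge0,\ \rho\le8\}.$$
Put $\omega(\rho)=|\rho-4|-3$ and $W(\rho)=\int_0^\rho\omega$. The zeros of $\omega$ are $1$ and $7$. Define
$$\varphi_0(z)=25\|z\|_2^2+16\sum_{j\ge i+2}z_iz_j+W(\rho)+\tfrac12z_0(\rho-4).$$
On $\Delta$ this function is bounded in absolute value by $2137$ and is $C$-Lipschitz for $\|\cdot\|_1$. It can be rewritten as
$$\Big[\tfrac{31}4\rho^2+W(\rho)\Big]+\tfrac14(\rho+z_0)^2+\Big[17\|z\|_2^2-16\sum_nz_nz_{n+1}-\tfrac14z_0^2\Big]-2z_0.\tag{2.3}$$
The first two terms are increasing convex functions of the nonnegative, weak\* lower semicontinuous linear functions $\rho$ and $\rho+z_0$. The third is a continuous quadratic form on $\ell^2$ that dominates $\frac34\|z\|_2^2$. Therefore $\varphi_0+k$ is convex and weak\* lower semicontinuous on $\Delta$ whenever $k$ has a $1$-Lipschitz gradient on $\ell^2$.

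*Step 2: choice of coordinates.* For $\sigma\in\{1,7\}$ and $i\ne j$, consider on $0\le\theta\le1$ the equation
$$u'=\sigma(G_j-G_i)\big(\sigma(1-\theta)e_i+\sigma\theta e_j,\ h_\sigma(\theta)+u\big),$$
where $h_\sigma(\theta)=25\sigma^2((1-\theta)^2+\theta^2)+W(\sigma)$. Let $\Theta^\sigma_{ij}$ be the map $u(0)\mapsto u(1)$ on $[-2,2]$. It moves points by at most $14\varepsilon$, and it is $2$-Lipschitz by Gronwall's inequality. Since $h_\sigma(1-\theta)=h_\sigma(\theta)$, time reversal gives
$$\Theta^\sigma_{ji}\circ\Theta^\sigma_{ij}=\mathrm{id}\quad\text{on }[-1,1].\tag{2.4}$$

By the Arzelà–Ascoli theorem and diagonalization, there is a sequence of odd $j$ along which $\Theta^\sigma_{ij}$ converges uniformly to some $\Theta^\sigma_i$, for all even $i$ and both $\sigma$. Choose even numbers $0<i_1<i_2<\cdots$ with $\|\Theta^\sigma_{i_n}-\Theta^\sigma_{i_{n+1}}\|_\infty\le\varepsilon2^{-n}/3$. Then choose odd numbers $j_1<j_2<\cdots$ with
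$$\|\Theta^\sigma_{i_nj_n}-\Theta^\sigma_{i_{n+1}j_n}\|_\infty\le\varepsilon2^{-n}.$$
By (2.4),
$$|\Theta^\sigma_{j_ni_{n+1}}(\Theta^\sigma_{i_nj_n}(u))-u|\le2\varepsilon2^{-n}\quad\text{for }|u|\le1.\tag{2.5}$$

Rename the coordinates $0,i_1,j_1,i_2,j_2,\dots$ as $0,1,2,3,4,\dots$. From now on $\Delta$ and $\varphi_0$ refer to these coordinates. We regard $\Delta$ as a subset of $D$ by setting all other coordinates to zero.

For $s=n+\theta$ with $n\ge1$ and $0\le\theta\le1$, put $\gamma_\sigma(s)=\sigma(1-\theta)e_n+\sigma\theta e_{n+1}$. Then $\varphi_0(\gamma_\sigma(s))=h_\sigma(\theta)$. By (2.5) and induction, the solution of
$$u_\sigma'=\langle G(\gamma_\sigma,\varphi_0(\gamma_\sigma)+u_\sigma),\gamma_\sigma'\rangle,\qquad u_\sigma(1)=0,\tag{2.6}$$
exists on $[1,\infty)$ and satisfies $|u_\sigma|\le2\varepsilon$ at odd integers. Thus $|u_\sigma|\le16\varepsilon$ everywhere, although the path has infinite length.

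*Step 3: the correction.* Let $\Gamma$ be the union of the two paths. Put $\beta_j=\varepsilon2^{-j}$, $\varsigma_1=-1$, $\varsigma_7=1$, and $\chi(r)=\min\{1,(2-|r|)_+\}$. At $y=\gamma_\sigma(s)$ define
$$k(y)=u_\sigma(s)+\varsigma_\sigma\langle\beta,y\rangle,\qquad v_j(y)=\chi(j-s)\,G_j\big(y,\varphi_0(y)+u_\sigma(s)\big)+\varsigma_\sigma\beta_j.$$
At most four of the factors $\chi(j-s)$ are nonzero. Hence $|k|$ and $\|v\|_2$ are at most $C\varepsilon$, and $v\circ\gamma_\sigma$ is $C\varepsilon$-Lipschitz into $\ell^2$. By (2.6),
$$(k\circ\gamma_\sigma)'=\langle v\circ\gamma_\sigma,\gamma_\sigma'\rangle\quad\text{almost everywhere}.\tag{2.7}$$

We check the hypotheses of Lemma 2.1 with $M=C\varepsilon$. If $|s-s'|\le1$, both parameters lie in an interval $[n-1,n+1]$. On it, coordinates $n+1$ and $n-1$ of $\gamma_\sigma(s)$ differ by $\sigma(s-n)$. So $|s-s'|\le\sqrt2\,\|\gamma_\sigma(s)-\gamma_\sigma(s')\|_2$, and both inequalities follow from the Lipschitz bound and (2.7).

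If $s=n+\theta$ and $s'\ge s+1$, coordinates $n$ and $n+1$ show that the distance is at least $\max\{1-\theta,2\theta-1\}\ge\frac13$. Points on different paths are at distance at least $1$. For these pairs the bounds on $k$ and $v$ suffice.

Extend $k$ by Lemma 2.1. Then $\nabla k$ is $C\varepsilon$-Lipschitz, and $|k|,\|\nabla k\|_2\le C\varepsilon$ on $\Delta$. The function $\varphi_1=\varphi_0+k$ is therefore convex and weak\* lower semicontinuous on $\Delta$, with $|\varphi_1|\le2200$. Set
$$\xi_j(z)=\partial_jk(z)-G_j(z,\varphi_1(z)).$$
These functions satisfy $|\xi_j|\le\frac1{10}$ and are $C\varepsilon$-Lipschitz for $\|\cdot\|_1$. If $y\in\gamma_\sigma([n,n+1])$ and $j\in\{n,n+1\}$, the definitions give $|\xi_j(y)-\varsigma_\sigma\beta_j|\le\varepsilon\langle\beta,y\rangle\le7\varepsilon\beta_n$. For such $y$ and $j$ we obtain
$$|\xi_j(z)-\varsigma_\sigma\beta_j|\le C\varepsilon(\beta_n+\|z-y\|_1)\quad\forall z\in\Delta.\tag{2.8}$$

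*Step 4: there is no solution on $\Delta$.* Suppose that $z$ satisfies (2.2) with $(\varphi_1,\Delta)$ in place of $(\varphi,D)$. Put $r_n=\sum_{|j-n|\ge2}z_j$ and $\lambda_n=\partial_n\varphi_1(z)-50z_n-G_n(z,\varphi_1(z))$. Then
$$\lambda_n=16r_n+\omega(\rho)+\tfrac12z_0+\xi_n(z)+\begin{cases}\frac12(\rho-4),&n=0,\\0,&n\ge1.\end{cases}$$
Decreasing a positive coordinate shows that $\lambda_n\le0$ on the support of $z$. If $\rho=8$, every $\lambda_n$ is positive, which is impossible. So $\rho<8$, every coordinate can be increased, and
$$\lambda_n\ge0\ \text{ for all }n,\qquad\lambda_n=0\ \text{ if }z_n>0.\tag{2.9}$$

Both $\omega(\rho)$ and $\omega(\rho)+\frac12(\rho-4)$ are at least $-3$. Hence $r_n\le\frac14$ on the support. If the support contained $i$ and $j\ge i+3$, we would have $\rho\le r_i+r_j\le\frac12$, and then $\lambda_j\ge\frac12-\frac1{10}>0$. Thus the support lies in three consecutive indices. There are four cases.

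(i) *$\rho\le4$ and the support lies in $\{0,1\}$.* Then $\lambda_0\le(1-\rho)+\frac\rho2+\frac{\rho-4}2+\frac1{10}<0$, contrary to (2.9).

(ii) *$\rho>4$ and $z_0>0$.* Here $r_1=0$, and $\lambda_0\le\lambda_1$ gives $\rho\le4.4$. Then $\lambda_1\le\rho-7+\frac\rho2+\frac1{10}<0$, contrary to (2.9).

(iii) *$\rho\le4$ and the largest index $i$ of the support is at least $2$.* Put $\sigma=1$ and $j=n=i-1$.

(iv) *$\rho>4$ and the smallest index $i$ of the support is at least $1$.* Put $\sigma=7$, $n=i$ and $j=i+1$.

In cases (iii) and (iv) we have $n\ge1$, $\{i,j\}=\{n,n+1\}$ and
$$\varsigma_\sigma(\beta_i-\beta_j)=\tfrac12\beta_n,\qquad|\rho-\sigma|=|\omega(\rho)|.$$
Let $a=\rho-z_n-z_{n+1}$. Then $r_i=a$, $r_j=0$ and $z_0\le a$. The point $y=\sigma(z_ne_n+z_{n+1}e_{n+1})/(\rho-a)$ lies in $\gamma_\sigma([n,n+1])$, and $\|z-y\|_1\le2a+|\omega(\rho)|$. From $\lambda_i=0$ and (2.8),
$$|\omega(\rho)|\le17a+\beta_n+C\varepsilon(\beta_n+a+|\omega(\rho)|).$$
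Hence $\|z-y\|_1\le C(a+\beta_n)$. Applying (2.8) and (2.9) once more gives
$$0\ge\lambda_i-\lambda_j=16a+\xi_i(z)-\xi_j(z)\ge16a+\tfrac12\beta_n-C\varepsilon(a+\beta_n)>0,$$
a contradiction.

*Step 5: extension to $D$.* Put
$$\varphi(z)=\min_{z'\in\Delta}\{\varphi_1(z')+402\|z-z'\|\}.$$
Since $\Delta$ is weak\* compact, the minimum is attained and $\varphi$ is weak\* lower semicontinuous. It is also convex, $402$-Lipschitz and bounded in absolute value by $6000$, and $\varphi\le\varphi_1$ on $\Delta$.

Suppose that $z$ satisfies (2.2), and let $z'$ attain the minimum. Then
$$-401\|z-z'\|\le\varphi(z')-\varphi(z)\le-402\|z-z'\|.$$
Thus $z=z'\in\Delta$ and $\varphi(z)=\varphi_1(z)$. So $z$ solves the problem excluded in Step 4. □

The third lemma places a copy of $P$ so that all its points can be solutions simultaneously. The sum over scales is in the manner of Assouad [1].

**Lemma 2.3** *Let $G:Q\to Y_*$ be $\varepsilon$-small and put $c_1=c^2/9$. There is a continuous map $p\mapsto w_p=(y_p,0,t_p)$ satisfying Theorem 2.1*(a)*, with $-1\le t_p\le26$ and*
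$$t_{p'}\ge t_p+\langle50y_p+G(w_p),y_{p'}-y_p\rangle+c_1\|y_{p'}-y_p\|^2\quad\forall p,p'\in P.\tag{2.10}$$

*Proof* Give $P$ the complete metric $d(p,p')=\max_i\min\{2^{-i},|p_i-p_i'|\}$. For $\eta>0$, choose integers $n\ge0$ and $L$ with $2^{-n}\le\eta$ and $L\ge2/\eta$, and put
$$u(p)=\Big(\prod_{i=0}^n(1-|Lp_i-k_i|)_+^{1/q}\Big)_{k\in\mathbb Z^{n+1}}.$$
This is a uniformly continuous map into the unit sphere of $\ell^q$. We have $\|u(p)\|_2\ge c$, since for $q=1$ at most $2^m$ entries are nonzero. If $d(p,p')\ge\eta$, then $u(p)$ and $u(p')$ have disjoint supports.

Choose such maps $u_j$, $j\ge1$, for numbers $\eta_j$, and place their values in disjoint blocks of coordinates of $Y$. Take $\eta_1=1$. Inductively take $\eta_{j+1}\le\eta_j/2$ so small that
$$d(p,p')<\eta_{j+1}\ \Longrightarrow\ \|u_i(p)-u_i(p')\|\le4^{-j}\quad(1\le i\le j).\tag{2.11}$$
For $p\in P$, start with $y^0=0$ and $\kappa^0=0$, and define
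$$y^j=\sum_{i=1}^j2^{-i}u_i(p),\qquad w^j=(y^j,0,25\|y^j\|_2^2+\kappa^j),$$
$$\kappa^{j+1}=\kappa^j+\langle G(w^j),y^{j+1}-y^j\rangle.$$
These sequences converge uniformly in $p$ to continuous limits $y=y_p$, $w=w_p$ and $\kappa$, with $\|y\|\le1$ and $|\kappa|\le\varepsilon$. Since $\|w^i-w^j\|\le C2^{-j}$ for $i\ge j$,
$$|\kappa-\kappa^j-\langle G(w^j),y-y^j\rangle|\le C\varepsilon4^{-j}.\tag{2.12}$$
If $d(p,p')\ge\eta_J$, then $\|y_p-y_{p'}\|_2\ge c2^{-J}$. Together with completeness of $P$, this proves Theorem 2.1(a).

Let $p'\ne p$, and mark the quantities belonging to $p'$ by primes. Let $J$ be the least index with $d(p,p')\ge\eta_J$, and put $j=\max\{J-2,0\}$. By (2.11), $\|y^i-y'^i\|\le4^{-j}$ for $i\le j$. Thus
$$\tfrac c4\,2^{-j}\le\|y'-y\|_2\le\|y'-y\|\le3\cdot2^{-j}.$$
The recursion shows that $M=\max_{i\le j}|\kappa^i-\kappa'^i|$ satisfies $M\le\varepsilon(C4^{-j}+M)$. Hence $M\le C\varepsilon4^{-j}$ and $\|w^j-w'^j\|\le C4^{-j}$.

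Apply (2.12) to $p$ and $p'$. Replacing $G(w^j)$ and $G(w'^j)$ by $G(w)$ costs at most $C\varepsilon4^{-j}$, so subtraction gives
$$|\kappa'-\kappa-\langle G(w),y'-y\rangle|\le C\varepsilon4^{-j}.$$
It follows that
$$t_{p'}-t_p-\langle50y+G(w),y'-y\rangle\ge25\|y'-y\|_2^2-C\varepsilon4^{-j}\ge c^24^{-j}\ge c_1\|y'-y\|^2.\qquad\square$$

*Proof of Theorem 2.1* Take $w_p$ from Lemma 2.3. Apply Lemma 2.2 to $(z,t)\mapsto G(z,25,t+8600)$ to obtain $\varphi$. On $D\times[0,25]$ define
$$b(z,\tau)=\varphi(z)+25\tau^2-\tau-7000,$$
$$f_{p,\delta}(z,\tau)=t_p+\langle50y_p+G(w_p),z-y_p\rangle+(g(w_p)-\delta)\tau+c_1(\|z-y_p\|-\tau)_+^2.$$
These functions are convex, weak\* lower semicontinuous and $C$-Lipschitz. They satisfy $|b|\le15000$ and $|f_{p,\delta}|\le700$. Let $E_0$ and $E_{p,\delta}$ be their epigraphs within $Q$. Then $E(\mathcal F)$ is the nonempty epigraph within $Q$ of
$$f=\max\Big\{b,\ \sup_{(p,\delta)\in\mathcal F}f_{p,\delta}\Big\}.$$
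By (2.10) and $b(\cdot,0)\le-1000$, every $w_p$ belongs to $E(\mathcal F)$. Moreover, $f(y_p,0)=t_p$ whenever $(p,\delta)\in\mathcal F$.

Suppose that $(p_n,\delta_n)\in\mathcal F$ tends to $(p,0)$. For $\tilde w\in E(\mathcal F)$, drop the last term in $\tilde t\ge f_{p_n,\delta_n}(\tilde z,\tilde\tau)$ and pass to the limit. This gives (2.1) at $w_p$.

Conversely, let $w=(z,\tau,t)$ be a solution. Testing with $(z,\tau,f(z,\tau))$ gives $t=f(z,\tau)$. Since $f(\cdot,25)=\varphi+8600$, Lemma 2.2 excludes $\tau=25$.

Put $T=50\tau+g(w)$. Then $\partial_\tau b(z,\tau)\le T-\frac12$. For $(p,\delta)\in\mathcal F$, write $h_p=\|z-y_p\|$. The Lipschitz property of $f$ gives $\|w-w_p\|\le C(h_p+\tau)$. Therefore
$$\begin{aligned}\partial_\tau f_{p,\delta}(z,\tau)-T&\le-\delta-2c_1(h_p-\tau)_+-50\tau+C\varepsilon(h_p+\tau)\\&\le-\delta-c_1(h_p+\tau).\end{aligned}$$
Suppose that $\delta+c_1(h_p+\tau)\ge a$ throughout $\mathcal F$, for some $a\in(0,\frac12]$. All the functions defining $f$ have $50$-Lipschitz derivatives in $\tau$, so
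$$f(z,\tau+s)\le f(z,\tau)+(T-a)s+25s^2.$$
For small $s>0$ this contradicts (2.1).

Hence $\tau=0$, and there are $(p_n,\delta_n)\in\mathcal F$ with $\delta_n\to0$ and $y_{p_n}\to z$. By (a), $p_n$ converges to some $p\in P$ with $z=y_p$. Finally $t=\lim f(y_{p_n},0)=t_p$, so $w=w_p$ and $(p,0)\in\overline{\mathcal F}$. □

## 3 VIs in Banach spaces

For separable $X$, the nonempty closed subsets of $X$ carry the Effros Borel structure, generated by the functions $K\mapsto\operatorname{dist}(x,K)$; see [12, Sect. 12.C]. The following is our main result.

**Theorem 3.1** *Let $X$ be a real Banach space, $U\subset X$ an open set, and $F:U\to X^*$ a map that is strictly differentiable at $x_0\in U$. Suppose that $F'(x_0)$ is not B-pseudomonotone. Let $V\subset U$ be an open neighborhood of $x_0$ and let $0<\theta<1$.*

(a) *For every $m\in\mathbb N$ and every closed set $P\subset\mathbb R^m\times\mathbb N^{\mathbb N}$, there are a nonempty weakly compact convex set $K\subset V$ and a $\theta$-ball $B\subset V$ such that $\mathrm{SOL}(K,F)=\mathrm{SOL}(B,F)$, and this set with the norm topology is homeomorphic to $P$. In particular, it can be empty.*

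(b) *If $X$ is a Hilbert space, the conclusion of* (a) *holds for every Polish space $P$.*

(c) *If $X$ is separable, there is no Borel family $\mathcal B$ of closed sets such that*
$$\mathrm{SOL}(K,F)\ne\emptyset\iff K\in\mathcal B$$
*for all nonempty weakly compact convex $K\subset V$.*

*Proof* Use $q=1$ in (a), and $q=1$, $P=\mathbb N^{\mathbb N}$ in (c). In (b), use $q=2$ and realize $P$ as a closed subset of $\mathbb R^{\mathbb N}$ [12, Theorem 4.17]. Take $\varepsilon$ from Theorem 2.1, and let $\eta\in(0,\frac14)$ be a sufficiently small absolute multiple of $\varepsilon$. After shrinking $V$, we may assume that $F$ is Lipschitz on $V$.

*Step 1: reduction to the model.* Put $A=F'(x_0)$. Since (1.2) fails, there is a sequence $v_n\rightharpoonup0$ with $\langle Av_n,v_n\rangle\to-1$. For fixed $j$, both $\langle Av_j,v_n\rangle$ and $\langle Av_n,v_j\rangle$ tend to zero. Passing to a subsequence, we arrange that
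$$\sum_n|\langle Av_n,v_n\rangle+1|+\sum_{n\ne j}|\langle Av_j,v_n\rangle|\le\eta.\tag{3.1}$$
If $q=2$, we also arrange that $\sum_{n\ne j}|\langle v_j,v_n\rangle|\le1$.

Then $S\zeta=\sum\zeta_nv_n$ defines a bounded operator $Y\to X$. The map $S^*x^*=(\langle x^*,v_n\rangle)_n$ takes values in $Y_*$, so $S$ is weak\*-to-weak continuous. By (3.1),
$$\|S^*AS\zeta+\zeta\|_*\le\eta\|\zeta\|_*,\qquad\text{and hence}\qquad\|\zeta\|_*\le2\|S^*A\|\,\|S\zeta\|.\tag{3.2}$$
Strict differentiability now gives
$$\Phi(\zeta):=S^*F(x_0+S\zeta)=-\zeta+R(\zeta),$$
where $R$ is $2\eta$-Lipschitz from an open ball $O\subset Y$ about $0$ into $Y_*$. We take $O$ so small that $x_0+S(O)\subset V$.

The function $s\mapsto\Phi_0(se_0)$ is strictly decreasing near $0$. Choose a multiple $\zeta^0\in O$ of $e_0$ with $\alpha:=\Phi_0(\zeta^0)\ne0$, and put $x_1=x_0+S\zeta^0$. In particular, $F(x_1)\ne0$.

Let $0<r\le|\alpha|$ be small. Choose $N\ge1$ such that the tail $(\Phi_n(\zeta^0))_{n\ge N}$ has $Y_*$-norm at most $\eta r$. For $w=(z,\tau,t)\in Q$ put
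$$\zeta(w)=\zeta^0+\frac{r^2t}{50\alpha}e_0+r\tau e_N+r\sum_jz_je_{N+1+j},\qquad x(w)=x_0+S\zeta(w).$$
The map $\zeta(\cdot)$ is $r$-Lipschitz with $\zeta(0)=\zeta^0$, so $\zeta(Q)\subset O$ for small $r$. Define
$$\pi(w)=\frac{\Phi_0(\zeta(w))}{\alpha},\qquad(\hat g,\hat G)(w)=-\frac{50}r\big(R_N(\zeta(w)),\,(R_{N+1+j}(\zeta(w)))_j\big).$$
The tails of $R(\zeta^0)$ and $\Phi(\zeta^0)$ coincide. Hence $\hat g$ and $\hat G$ are $C\eta$-small. The function $\pi-1$ is $(Cr/|\alpha|)$-small. Direct substitution gives
$$\frac{50}{r^2}\langle F(x(w)),x(\tilde w)-x(w)\rangle=\pi(w)(\tilde t-t)-\langle50z+\hat G(w),\tilde z-z\rangle-(50\tau+\hat g(w))(\tilde\tau-\tau).$$
For small $r$ we have $\pi>0$, and the maps
$$G=\frac{50z+\hat G}{\pi}-50z,\qquad g=\frac{50\tau+\hat g}{\pi}-50\tau$$
are $\varepsilon$-small. By Theorem 2.1, each set $K(\mathcal F)=x(E(\mathcal F))$ is nonempty, weakly compact and convex, and
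$$\mathrm{SOL}(K(\mathcal F),F)=\{x(w_p):(p,0)\in\overline{\mathcal F}\}.\tag{3.3}$$
By decreasing $r$, we can place all these sets in any given neighborhood of $x_1$.

The map $p\mapsto x(w_p)$ is continuous. It has a continuous inverse by (3.2), Theorem 2.1(a), and the inequality $\|y_p-y_{p'}\|_2^2\le2\|y_p-y_{p'}\|_*$. Thus $K=K(P\times\{0\})$ has the solution set required in (a) and (b).

*Step 2: the $\theta$-ball.* Put $\ell=F(x_1)$ and choose a unit vector $v$ with $\langle\ell,v\rangle\ge(1-\frac\theta2)\|\ell\|$. Choose $\sigma>0$ such that $B(x_1,3\sigma)\subset V$ and $\|F-\ell\|<\theta\|\ell\|/16$ on this ball. Take $r$ in Step 1 so small that $K\subset B(x_1,\theta\sigma/4)$. With $a=x_1+\sigma v$, set
$$K'=\overline{\operatorname{co}}\big((2a-K)\cup B(a,(1-\theta)\sigma)\big),\qquad B=\operatorname{co}(K\cup K').$$
The set $B$ is closed, because $K$ is weakly compact and convex and $K'$ is bounded, closed and convex. It is a $\theta$-ball about $a$ and lies in $B(x_1,3\sigma)$.

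For $y\in K$ and $y'\in K'$,
$$\langle\ell,y-a\rangle\le-(1-\tfrac34\theta)\sigma\|\ell\|,\qquad\langle\ell,y'-a\rangle\ge-(1-\theta)\sigma\|\ell\|.$$
Since $\|y'-y\|\le4\sigma$, it follows that
$$\langle F(x),y'-y\rangle>0\quad\forall x\in B.$$
Hence every solution on $K$ is a solution on $B$. Conversely, if $x=(1-s)y+sy'$ with $0\le s\le1$ solves $\mathrm{VI}(B,F)$, testing with $y$ forces $s=0$. So $x\in\mathrm{SOL}(K,F)$. This proves (a) and (b).

*Step 3: Borel criteria.* A tree $\mathcal T$ is a set of finite sequences of natural numbers that is closed under initial segments. Trees form a closed subset of $2^{\mathbb N^{<\mathbb N}}$. Those with an infinite branch form a complete analytic set, which is not Borel [12, Theorem 27.1].

For a finite sequence $s$ of length $|s|$, let $p_s$ be $s$ followed by zeros. Put
$$K_{\mathcal T}=K\big(\{(p_s,2^{-|s|}):s\in\mathcal T\}\big).$$
A point $p$ is a limit of points $p_s$ with $s\in\mathcal T$ and $|s|\to\infty$ exactly when $p$ is an infinite branch of $\mathcal T$. By (3.3), $\mathrm{VI}(K_{\mathcal T},F)$ is solvable exactly when $\mathcal T$ has such a branch.

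Fix $\bar x\in X$ and $a\ge0$. By weak\* compactness, $\operatorname{dist}(\bar x,K_{\mathcal T})\le a$ holds if and only if $\{w\in E_0:\|x(w)-\bar x\|\le a\}$ meets every finite intersection of the sets $E_{p_s,2^{-|s|}}$, $s\in\mathcal T$. This is a closed condition on $\mathcal T$. Hence $\mathcal T\mapsto K_{\mathcal T}$ is Borel. A family $\mathcal B$ as in (c) would therefore make the set of trees with an infinite branch Borel, which is false. □

**Corollary 3.1** *Let $F:U\to X^*$ be of class $C^1$. If $\mathrm{VI}(K,F)$ is solvable for every nonempty weakly compact convex $K\subset U$, then $F'(x)$ is B-pseudomonotone for every $x\in U$. The same conclusion holds if, for some $\theta\in(0,1)$, the problem is solvable on every $\theta$-ball in $U$.*

*Proof* Apply Theorem 3.1(a) with $P=\emptyset$. □

**Remark 3.1** For a continuous operator and a closed constraint set, the solution set is closed. In a separable Hilbert space it is therefore Polish, so Theorem 3.1(b) realizes every possible topological type.

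**Remark 3.2** Part (c) contrasts with the setting of Theorem 1.1. Let $F$ be continuous and K-pseudomonotone on a separable reflexive space. Choose Borel maps $d_n$ such that $(d_n(K))_n$ is a dense sequence in $K$ [12, Theorem 12.13]. By Minty's lemma [13, Lemma 3.1] and weak compactness, $\mathrm{VI}(K,F)$ is solvable on a nonempty closed convex $K$ exactly when
$$\exists r\in\mathbb N\ \ \forall n\ge1\ \ \exists k:\quad\|d_k(K)\|<r,\qquad\min_{i\le n}\langle F(d_i(K)),d_i(K)-d_k(K)\rangle>-\tfrac1n.$$
For the operators in Theorem 3.1, no criterion of this countable kind exists.

For affine operators the necessary condition is also sufficient. The next result extends Theorem 1.2 to all Banach spaces, with a single fixed right-hand side.

**Theorem 3.2** *Let $X$ be a real Banach space, $A:X\to X^*$ a bounded linear operator, and $f\in X^*$. Then $\mathrm{VI}(K,A-f)$ is solvable for every nonempty weakly compact convex $K$ if and only if $A$ is B-pseudomonotone.*

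Sufficiency is a case of the following classical fact (compare [4]). We include its short proof.

**Lemma 3.1** *Let $K\subset X$ be nonempty, weakly compact and convex. If $A$ is bounded, linear and B-pseudomonotone, and $M:K\to X^*$ is monotone and continuous, then $\mathrm{VI}(K,A+M)$ is solvable.*

*Proof* For $y\in K$ put $L(y)=\{x\in K:\langle Ax+M(y),x-y\rangle\le0\}$. These sets are weakly compact by (1.1), (1.2) and the Eberlein–Šmulian theorem. If a convex combination $x=\sum s_iy_i$ belonged to none of the $L(y_i)$, monotonicity would give
$$0<\sum s_i\langle Ax+M(y_i),x-y_i\rangle\le\sum s_i\langle Ax+M(x),x-y_i\rangle=0.$$
Thus the convex hull of any finitely many $y_i$ is covered by the $L(y_i)$. By Fan's lemma [7], some $x$ belongs to every $L(y)$. Replace $y$ by $x+s(y-x)$, divide by $s$, and let $s\downarrow0$. □

*Proof of Theorem 3.2* Necessity follows from Corollary 3.1. Sufficiency is Lemma 3.1 with $M\equiv-f$. □

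## 4 VIs in Hilbert spaces

Let $H$ be an infinite-dimensional real Hilbert space, identified with its dual. For a bounded linear operator $A$ put
$$\nu(A)=\inf\{\liminf\langle Av_n,v_n\rangle:\|v_n\|=1,\ v_n\rightharpoonup0\}.$$
By (1.2), $A$ is B-pseudomonotone exactly when $\nu(A)\ge0$. Also $\nu(A+\varepsilon I)=\nu(A)+\varepsilon$ for every real $\varepsilon$. Unless $\nu(F'(x_0))$ vanishes, its sign decides the local existence theory.

**Theorem 4.1** *Let $U\subset H$ be open, let $F:U\to H$ be strictly differentiable at $x_0$, and put $\nu=\nu(F'(x_0))$.*

(a) *If $\nu>0$, then $x_0$ has a neighborhood $V$ such that $\mathrm{SOL}(K,F)$ is nonempty and compact for every nonempty closed convex $K\subset V$.*

(b) *If $\nu<0$, then for every neighborhood $V\subset U$ of $x_0$, every Polish space is homeomorphic to $\mathrm{SOL}(K,F)$ for some nonempty bounded closed convex $K\subset V$.*

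*Proof* Part (b) is Theorem 3.1(b). For (a), put $A=F'(x_0)$ and choose a closed ball $V$ about $x_0$ on which $F-A$ is $\nu/2$-Lipschitz. Write
$$F=(A-\nu I)+M,\qquad M=\nu I+(F-A).$$
The first term is B-pseudomonotone, and $M$ is strongly monotone on $V$ with modulus $\nu/2$. Lemma 3.1 gives a solution on $K$.

Any sequence of solutions has a subsequence $x_n\rightharpoonup x\in K$. Then
$$0\ge\langle F(x_n),x_n-x\rangle\ge\langle F(x),x_n-x\rangle+\langle(A-\nu I)(x_n-x),x_n-x\rangle+\tfrac\nu2\|x_n-x\|^2.$$
By (1.2), $x_n\to x$ in norm. By continuity, $x$ is a solution. □

We can now describe exactly the $C^1$ operators whose Tikhonov regularizations are locally solvable.

**Theorem 4.2** *For a $C^1$ map $F:U\to H$, the following are equivalent:*

(a) *$F'(x)$ is B-pseudomonotone for every $x\in U$.*

(b) *For every $\varepsilon>0$ and $x\in U$, there is a neighborhood $V\subset U$ of $x$ such that $\mathrm{SOL}(K,F+\varepsilon I)$ is nonempty for all nonempty closed convex $K\subset V$.*

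(c) *Statement* (b) *holds, and the neighborhoods can be chosen so that these solution sets are compact.*

*Proof* If (a) holds, then $\nu(F'(x)+\varepsilon I)>0$, and Theorem 4.1(a) gives (c). Clearly (c) implies (b). If (a) fails at $x$, choose $0<\varepsilon<-\nu(F'(x))$. Theorem 4.1(b), applied to $F+\varepsilon I$ and the empty space, shows that (b) fails. □

Three examples show the limits of these results.

**Example 4.1** (*Exact balls*) Theorem 3.1 is false for $\theta=0$. Let $F$ be Lipschitz near $x_0\in H$ with $F(x_0)\ne0$. On every sufficiently small ball $B(a,\sigma)$ near $x_0$, the map $x\mapsto a-\sigma F(x)/\|F(x)\|$ is a contraction. Its fixed point solves the VI on that ball, whatever $F'(x_0)$ may be. Further results on small balls are given by Ricceri [16].

**Example 4.2** (*Global solvability*) The converse of Corollary 3.1 fails for nonlinear operators. Let $\Sigma$ be the right shift on $\ell^2$, and consider the following variant of Kakutani's map [10]:
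$$T(x)=\Sigma x+(1-\|x\|^2)e_0.$$
It maps the unit ball $B$ into itself. A fixed point would have all coordinates equal, and so would be $0$, but $T(0)=e_0$. A solution of $\mathrm{VI}(B,I-T)$ equals the projection of $T(x)$ onto $B$, which is $T(x)$ itself. Hence there is no solution. Nevertheless, every derivative of $I-T$ is the sum of the monotone operator $I-\Sigma$ and an operator of rank at most one, and so is B-pseudomonotone.

**Example 4.3** (*The case $\nu=0$*) The maps $F_1\equiv0$ and $F_2(x)=-\|x\|^2x$ both have derivative zero at the origin. Every VI for $F_1$ is solvable. For $x\ne0$ we have $\nu(F_2'(x))=-\|x\|^2<0$, so $F_2$ has unsolvable VIs in every neighborhood of the origin. Thus the derivative at $x_0$ alone cannot decide the case omitted from Theorem 4.1.
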